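# Internal Regret over Arbitrary Sets of Actions with Bandit and Semi-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The deviations that characterize correlated equilibria on a continuum replace an arbitrary *set* of actions by one action. We show that, for $N$ actions and losses in $[0,1]$, regret against all such deviations can be minimized from bandit or semi-bandit feedback at the rate of external regret, up to factors logarithmic in $N$ and $T$. Suppose that playing an action reveals the losses in its cell of a partition with at most $M$ cells. For any given $k$, our algorithm has expected regret $O(\sqrt{kMT}\log NT)$ against all swap functions with at most $k$ destinations. This is optimal up to logarithms when $N\ge 8M+2k$ and $T\ge kM$. For bandits and $k=1$, it improves $N\sqrt T$ to $\tilde O(\sqrt{NT})$. For Lipschitz bandits on a cube of fixed dimension we determine the minimax rate for every $k$, up to logarithms. For $\beta$-dispersed losses with semi-bandit feedback we obtain $\tilde O(d\sqrt{kMT}+kT^{1-\beta})$ regret in dimension $d$, and show that the second term is unavoidable. We give applications to pricing games and hyperparameter tuning.

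## Introduction

A learner has no internal regret if it would not have gained by replacing some action $a$, whenever it was played, by another action $b$. In finite games this property leads to correlated equilibria. Sharma (2024) asked for an analogue on continuous action spaces with non-convex losses, as arise in pricing and hyperparameter tuning. In these applications the learner usually sees only part of each loss function.

Replacing a single action is a weak test when there are many actions. A learner that ignores its feedback and plays uniformly on $N$ points has regret at most $T/N$ for every pair $(a,b)$. A meaningful test replaces all actions in an arbitrary measurable set $A$ by $b$. We call the resulting quantity *set internal regret*. It dominates both pairwise internal regret and external regret. In continuous games, the distributions immune to these deviations are exactly the correlated equilibria (Stein, Parrilo, and Ozdaglar 2011).

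The difficulty is that $N$ actions have $2^N$ subsets. A bandit learner must find out how each $b$ would have performed on the rounds in which it played each $A$. Its exploratory plays are themselves subject to the test. Swap regret algorithms handle this at a cost of $N\sqrt T$, compared with $\sqrt{NT}$ for external regret. We show that the extra factor is unnecessary. Up to logarithms, the cost of a class of deviations is set by the number of *destinations* it allows, and the sets sent to those destinations can be arbitrary.

## Related Work

**Internal and swap regret.** Playing the stationary distribution of a Markov chain built from past regrets is a standard technique (Foster and Vohra 1999; Cesa-Bianchi and Lugosi 2003; Blum and Mansour 2007), and we use it too. With full information, Lu, Sun, and Zhang (2025) give bounds that improve when almost all actions are fixed, or almost all are modified identically. Their bound is $\tilde O(\sqrt{NT})$ for a deviation that moves half of the actions to one point. Dagan et al. (2024) and Peng and Rubinstein (2024) show that, for large action spaces, average swap regret decays only inverse polylogarithmically in $T$. Our lower bounds adapt their trees with randomly skipped subtrees.

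**Bandit setting.** Stoltz (2005), Ito (2020) and Jin et al. (2021) obtain swap regret $\tilde O(N\sqrt T)$, and Ito proves a lower bound of $\Omega(\sqrt{NT\log N})$. Dagan et al. (2024) reach average swap regret $\epsilon$ in $N(\log N/\epsilon)^{O(1/\epsilon)}$ rounds. We know of no better earlier bounds for set internal regret. For a single pair $(a,b)$, a bound of $\tilde O(\sqrt{NT})$ is known (Gaillard, Saha, and Dan 2023). Our loss estimates use implicit exploration (Kocák et al. 2014; Neu 2015).

**Continuous action spaces.** Correlated equilibria of infinite games were studied by Hart and Schmeidler (1989), and learning them by Stoltz and Lugosi (2007). Sharma (2024) obtains pairwise internal regret $\tilde O(T^{(d+1)/(d+2)})$ for Lipschitz bandits, and leaves swap regret and bandit lower bounds open. Full-information swap regret for structured losses on convex sets is studied by Fishelson et al. (2025) and Hu, Schneider, and Wu (2026).

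**Data-driven algorithm design.** Balcan, Dick, and Vitercik (2018) introduced dispersion to control external regret for discontinuous losses. Balcan, Dick, and Pegden (2020) introduced the semi-bandit model used here, with external regret $\tilde O(\sqrt{dMT}+T^{1-\beta})$.

## Summary of Results

We study regret against swap functions with at most $k$ destinations, where $k$ is given to the learner. The case $k=1$ is set internal regret.

- For $N$ actions and feedback with at most $M$ cells, we obtain regret $\tilde O(\sqrt{kMT})$ with high probability against an adaptive adversary (Theorem 4). This is our main result. A lower bound matches it up to logarithms when $N\ge 8M+2k$ and $T\ge kM$ (Theorem 7).
- For 1-Lipschitz losses on $[0,1]^d$ with bandit feedback and $d$ fixed, the minimax regret is $\min\{k^{\frac1{d+2}}T^{\frac{d+1}{d+2}},\,T^{\frac{2d+1}{2d+2}}\}$ up to logarithms (Theorem 9).
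- For $\beta$-dispersed losses with semi-bandit feedback, the exponent of $T$ does not depend on the dimension (Theorem 10). However, dispersion allows unrestricted swap regret $\Omega(T/\log^4T)$, even in one dimension with full information (Theorem 11).

## Notation and Terminology

In each round $t\in[T]$ the learner selects a distribution $p_t$ on the action space $\mathcal C$. The adversary, knowing the past and $p_t$, selects a measurable loss $l_t:\mathcal C\to[0,1]$ and a partition of $\mathcal C$. The learner then draws $a_t\sim p_t$. It observes the cell $S_t$ containing $a_t$ and the values of $l_t$ on $S_t$.

We speak of *$M$-cell feedback*, or semi-bandit feedback, if every partition has at most $M$ cells. *Bandit feedback* is the case of singleton cells, so that $M=N$ when $\mathcal C=[N]$.

**Definition 1.** *The destinations of a measurable map $\phi:\mathcal C\to\mathcal C$ are the points $\phi(a)$ with $\phi(a)\ne a$. Let $\Phi_k$ be the class of maps with at most $k$ destinations. The $k$-destination regret is*
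$$R^{k}_T=\sup_{\phi\in\Phi_k}\sum_{t=1}^T\mathbf E_{a\sim p_t}\big[l_t(a)-l_t(\phi(a))\big].$$
*The sampled $k$-destination regret is $\sup_{\phi\in\Phi_k}\sum_t [l_t(a_t)-l_t(\phi(a_t))]$.*

For $\mathcal C=[N]$ and $k=N$ this is swap regret. Expectations of regret are always taken outside the supremum. We write $\mathbf I[\cdot]$ for an indicator, and $\tilde O$ hides logarithmic factors.

## A Potential Function Analysis

Let $\mathcal C=[N]$ with $N\ge2$, and fix $\delta\in(0,1]$. Set
$$G=\ln\frac{4NT}{\delta},\qquad \eta=\frac G4\sqrt{\frac k{MT}},\qquad \sigma=8\eta .$$
We will prove a regret bound of $120G\sqrt{kMT}$. Any play satisfies this bound if $T<(120G)^2kM$, so we assume otherwise. Then $G\ge 2$ and $4/T\le\sigma\le1/60$.

The algorithm stores a *score* $Z_{ab}$ for each pair $a\neq b$. For each action it stores a *temperature* $\lambda_a$ and two counters $n_a,\kappa_a$. With $\psi(z)=\ln(1-\frac1N+\frac1Ne^z)$, these determine
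$$g_{ab}=\psi'(Z_{ab}/\lambda_a)\in(0,1),\qquad H_b=\sum_{a\ne b}\lambda_a\psi(Z_{ab}/\lambda_a),$$
$$W_b=\frac{2^{-n_b}e^{\eta H_b}}N,\qquad o_a=\sum_{b\ne a}g_{ab}W_b .$$
Here $g_{ab}$ is a soft decision about whether $a$ should be moved to $b$, and $H_b$ is a soft version of the best gain from moving a set to $b$.

Let $p$ be the stationary distribution of the continuous-time chain that jumps from $a$ to $b$ at rate $g_{ab}W_b$. All rates are positive, so $p$ is unique and has full support. The balance equations give
$$p_ao_a=W_a\sum_{c\ne a}p_cg_{ca}\le W_a. \tag{1}$$

Importance-weighted estimates are stable as long as $p_a\le\sigma\lambda_a$. We could ensure this by setting every temperature to $1/\sigma$, but that adds about $N/\sigma$ to the regret and leads back to $N\sqrt T$ for bandits. We instead raise a temperature only when the condition fails. By (1), an action with large probability has a small exit rate $o_a$. This makes raising its temperature cheap enough to be paid for out of its own weight $W_a$.

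**Algorithm 1: Tempered Potential Minimizer$(k,M,T,\delta)$**

1. Initialize $Z_{ab}=0$, $\lambda_a=1/N$ and $n_a=\kappa_a=0$. Recompute $g,H,W,o,p$ after each throttle, heat or update step below.
2. For $t=1,\dots,T$:
   1. While one of the following rules applies to some $a$, apply it.
      - *Throttle.* If $o_a>1$, subtract $\lambda_a$ from every $Z_{ab}$ and add $\lambda_a$ to $\kappa_a$.
      - *Heat.* If $p_a>\sigma\lambda_a$, add $\lambda_a$ to every $Z_{ab}$, then multiply $\lambda_a$ by $1+\frac1{13G}$ and add $1$ to $n_a$.
   2. Play according to $p_t=p$, and observe $S_t$ and the losses on it.
   3. For every $a$, set
   $$x_t(a)=\frac{\mathbf I[a\in S_t]\,(1-l_t(a))}{p(S_t)+\sigma},\qquad y_t(a)=\frac{\mathbf I[a\in S_t]\,l_t(a)}{p(S_t)+\sigma}.$$
   4. *Update.* Add $p_ar_t(a,b)$ to every $Z_{ab}$, where $r_t(a,b)=1-x_t(a)-y_t(b)$.

We analyze the potential
$$\Psi=\frac1\eta\sum_bW_b+\frac14\sum_a\kappa_a,$$
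which starts at $1/\eta$. Direct calculation gives
$$\psi(z+u)-\psi(z)=\ln\big(1+\psi'(z)(e^u-1)\big)\le\psi'(z)(e^u-1), \tag{2}$$
$$\psi(z)\ge\max\{z-\ln N,\,-2/N\}. \tag{3}$$
Since $\psi$ is convex and $\psi(0)=0$, the quantity $\lambda\psi(Z/\lambda)$ is nonincreasing in $\lambda$. We also use $e^u-1\le u+u^2$ and $|e^u-1|\le2|u|$, both valid for $u\le1$.

**Lemma 1.** *At all times $\lambda_a\le2/\sigma$ and $n_a\le14G^2$. Throttling and heating never increase $\Psi$, and the while loop terminates.*

*Proof.* Action $a$ is heated only if $\lambda_a<1/\sigma$. Hence $\lambda_a\le2/\sigma\le T/2$. As $N\lambda_a=(1+\frac1{13G})^{n_a}$, we get $n_a\le(13G+1)\ln(NT)\le14G^2$. Note that applying either rule to $a$ leaves $H_a$ unchanged.

Suppose $a$ is throttled. By (2), each $H_b$ with $b\ne a$ falls by at least $\lambda_ag_{ab}/2$. Since $\eta\lambda_a\le1/4$, the term $W_b/\eta$ falls by at least $\lambda_ag_{ab}W_b/4$. The total decrease is at least $\lambda_ao_a/4\geq\lambda_a/4$, which covers the increase of $\kappa_a/4$.

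Suppose $a$ is heated, and evaluate all quantities before the step. By (2), the change of scores raises $H_b$ by at most $2\lambda_ag_{ab}$. The change of temperature does not raise it. Therefore $\sum_{b\ne a}W_b/\eta$ grows by at most
$$4\lambda_ao_a\le\frac{4p_ao_a}{\sigma}\le\frac{4W_a}\sigma=\frac{W_a}{2\eta},$$
using the heating condition and (1). Incrementing $n_a$ halves $W_a$, which covers this growth.

There are finitely many heating steps. Each throttling step adds at least $1/N$ to $\sum_a\kappa_a\le4\Psi$, so the loop terminates. □

**Lemma 2.** *With probability at least $1-\delta/2$, the final potential satisfies $\Psi\le1/\eta+44\eta MT+3\sqrt{TG}$.*

*Proof.* Consider one update and omit the index $t$. The loop has ended, so $o_a\le1$ and $p_a/\lambda_a\le\sigma$ for all $a$. Write $r_{ab}=r(a,b)\le1$ and $E_{ab}=(e^{\sigma r_{ab}}-1)/\sigma$. The function $\xi\mapsto(e^{\xi r}-1)/\xi$ is nondecreasing, so (2) shows that $H_b$ changes by at most $\sum_{a\ne b}p_ag_{ab}E_{ab}$.

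The coefficients $p_ag_{ab}$ sum to at most one. By Jensen's inequality, $W_b$ changes by at most $W_b\sum_{a\neq b}p_ag_{ab}(e^{\eta E_{ab}}-1)$. Moreover,
$$\frac{e^{\eta E_{ab}}-1}\eta\le E_{ab}+\eta E_{ab}^2\le r_{ab}+(\sigma+4\eta)r_{ab}^2 .$$
With $f_{ab}=p_ag_{ab}W_b$, the change of $\Psi$ is thus at most $\sum_{a\ne b}f_{ab}(r_{ab}+\frac32\sigma r_{ab}^2)$.

By (1), row $a$ and column $a$ of $f$ have the same sum $f_a=p_ao_a\le p_a$. Also $r_{ab}^2\le1+2x(a)^2+2y(b)^2$. Let $P_a$ be the probability of the cell containing $a$, and let $I_a=\mathbf I[a\in S]$. Since $x(a)+y(a)=I_a/(P_a+\sigma)$, the change of $\Psi$ is at most
$$U=\sum_af_a\Big(1-\frac{I_a}{P_a+\sigma}\Big)+\frac32\sigma\sum_af_a\Big(1+\frac{2I_a}{(P_a+\sigma)^2}\Big).$$

Condition on everything before the draw of $a_t$. Then $\mathbf E I_a=P_a$, and $\sum_af_a/P_a\le\sum_ap_a/P_a\le M$. Hence
$$\mathbf EU\le\sigma M+\tfrac32\sigma(1+2M)\le44\eta M .$$
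Finally, $\sum_af_a\le1$ and $\sum_af_aI_a\le p(S)$ imply $U\in[-1,3]$. Lemma 1 and the Azuma–Hoeffding inequality give the claim. □

The next lemma bounds the estimation error of each pair by the temperature of its source. This lets us avoid a union bound over sets. Define
$$R_{ab}=\sum_tp_t(a)\big(l_t(a)-l_t(b)\big),\qquad\hat R_{ab}=\sum_tp_t(a)\,r_t(a,b).$$

**Lemma 3.** *With probability at least $1-\delta/2$, all $a\ne b$ satisfy $R_{ab}\le\hat R_{ab}+12G\lambda_a$, where $\lambda_a$ is the final temperature.*

*Proof.* We follow the argument of Neu (2015). For $0\le\xi\le\sigma$, $l\in[0,1]$ and $P>0$,
$$\frac{\xi l}{P+\sigma}\le\frac{\xi l}{P+\xi l}\le\ln\Big(1+\frac{\xi l}P\Big).$$
So, conditionally on everything before the draw of $a_t$, we have $\mathbf Ee^{\xi y_t(b)}\le1+\xi l_t(b)\le e^{\xi l_t(b)}$.

Fix $a\ne b$ and a number $\lambda=2^j/N\le T$, with $j\ge0$ an integer. Put $\xi_t=p_t(a)/\lambda$ if the temperature of $a$ is at most $\lambda$ when round $t$ is played, and $\xi_t=0$ otherwise. Then $\xi_t\le\sigma$, and $\xi_t$ is determined before the draw. By Markov's inequality for the resulting supermartingale,
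$$\sum_t\xi_t\big(y_t(b)-l_t(b)\big)\le3G$$
except with probability $e^{-3G}$. The same holds with $x_t(a)-(1-l_t(a))$ in place of $y_t(b)-l_t(b)$.

There are at most $N^2\cdot NT$ such inequalities, so all hold with probability at least $1-\delta/2$. For each $a$, choose an admissible $\lambda\in[\lambda_a,2\lambda_a]$. Temperatures only increase, so $\xi_t=p_t(a)/\lambda$ in every round. Adding the two inequalities gives $R_{ab}-\hat R_{ab}\le6G\lambda\le12G\lambda_a$. □

**Theorem 4.** *Consider $N$ actions, losses in $[0,1]$ and $M$-cell feedback, with an adaptive adversary. For any given $k$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T^k\le120\sqrt{kMT}\,\ln\frac{4NT}\delta .$$

*Proof.* Assume the events of Lemmas 2 and 3, and consider the final state. Each heating step adds to $Z_{ab}$ exactly $13G$ times the increase of $\lambda_a$. Therefore
$$Z_{ab}=\hat R_{ab}+13G(\lambda_a-1/N)-\kappa_a .$$
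Lemma 3 and (3) now give
$$R_{ab}\le Z_{ab}-G\lambda_a+\kappa_a+\frac{13G}N\le\lambda_a\psi(Z_{ab}/\lambda_a)+\kappa_a+\frac{13G}N .$$
By (3) and Lemma 1, every summand of $H_b$ is at least $-1/(2\eta N)$. So for every set $A\subseteq[N]\setminus\{b\}$,
$$\sum_{a\in A}R_{ab}\le H_b+\frac1{2\eta}+\sum_{a\in A}\Big(\kappa_a+\frac{13G}N\Big). \tag{4}$$
Using $\ln W_b\le W_b-1$ and $n_b\le14G^2$,
$$H_b+\frac1{2\eta}=\frac{\ln N+n_b\ln2+\ln W_b+1/2}\eta\le\frac{11G^2+W_b}\eta .$$

A map in $\Phi_k$ moves disjoint sets to at most $k$ distinct destinations. Summing (4) over them and applying Lemma 2,
$$R_T^k\le\frac{11kG^2}\eta+4\Psi+13G\le\frac{11kG^2+4}\eta+176\eta MT+12\sqrt{TG}+13G .$$
For our choice of $\eta$ this is at most $120G\sqrt{kMT}$. □

**Corollary 5.** *With bandit feedback and $k\le N$, the sampled $k$-destination regret of Algorithm 1 is $O(G\sqrt{kNT})$ with probability at least $1-2\delta$.*

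*Proof.* We have $|\Phi_k|\le N^k(k+1)^N\le e^{2kN}$. By Azuma–Hoeffding and a union bound, with probability $1-\delta$ the sampled regret exceeds $R_T^k$ by at most $\sqrt{2T(2kN+\ln(1/\delta))}$. □

**Remark 1.** *Taking $\delta=1/T$ gives the same bounds in expectation. Since $\Psi\le1/\eta+3T$ always, there are $O(NG^2+NT)$ heating and throttling steps in total. Each solves one linear system in $N$ variables, so the algorithm uses polynomially many arithmetic operations.*

## Lower Bounds

All our lower bounds use one construction with an oblivious adversary. A tree of actions, in the style of Dagan et al. (2024) and Peng and Rubinstein (2024), forces the learner to use a different action in each of $K$ phases. Each phase also contains a hidden action that is better still.

Fix $K=2^h$, a phase length $n$ with $Kn\le T$, and a gap $\tau>0$. Put $J=h+1$. The phases are the leaves of a complete binary tree of depth $h$, taken from left to right. Each right child is *cut* independently with probability $1/(2J)$. A phase and its rounds are *live* if no node on its path from the root is cut. The expected number $Y$ of live rounds is at least $Kn/2$.

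The nodes $u$ own fixed disjoint regions $\mathcal C_u\subset\mathcal C$, with marked points $c_u\in\mathcal C_u$. The adversary draws in advance the cuts, a point $b_i$ for each phase $i$, and *reward functions* $\rho_t\ge0$. Given these and the past, $\mathbf E\,l_t(x)$ equals a constant minus $\rho_t(x)$. The losses of a phase depend on the cuts only through whether that phase is live.

Outside live rounds $\rho_t=0$. In a live round of phase $i$ we require the following.

- If $u$ has depth $j$ and is on the path to leaf $i$, then $\rho_t\le(1+j/J)\tau$ on $\mathcal C_u$, with equality at $c_u$.
- On a *hidden set* $B_t\ni b_i$, disjoint from all regions $\mathcal C_u$, we have $\rho_t\le3\tau$, with equality at $b_i$.
- Everywhere else $\rho_t=0$.

**Lemma 6.** *Suppose the expected number of live rounds with $a_t\in B_t$ is at most $Y/4$. Then the expected $K$-destination regret, sampled or not, is at least $\tau Kn/(136J^3)$.*

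*Proof.* Let $\bar R$ be the expected regret. For any $\phi\in\Phi_K$ determined by the adversary's advance draws,
$$\bar R\ge\mathbf E\sum_t\big[\rho_t(\phi(a_t))-\rho_t(a_t)\big].$$
Consider live rounds in which $a_t$ lies in the region of a node on the current path. Let $X_0$ be the expected number in which that node is the leaf. Let $X_L$ and $X_R$ be the expected numbers in which the path continues from that node to the left and to the right, respectively. Moving a region off the current path never loses reward. We use four deviations.

1. Move the region of every leaf $i$ to $b_i$. This gives $\bar R\ge\tau X_0$.
2. For each internal node whose right child is cut, move its region to the marked point of its left child. This gains at least $\tau/J$ per play in the live phases on the left, and no phase on the right is live. The cut is independent of the plays and the liveness of the phases on the left. Hence $\bar R\ge\tau X_L/(2J^2)$.
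3. Move the region of every internal node to the marked point of its right child. This gives $\bar R\ge\tau X_R/J-2\tau X_L$.
4. Move everything to the marked point of the root. With $X=X_0+X_L+X_R$, this gives $\bar R\ge\tau Y-2\tau X-3\tau Y/4$.

The first three inequalities imply $\tau X\le(1+2J^2+J+4J^3)\bar R\le8J^3\bar R$. The fourth then gives $\tau Y/4\le17J^3\bar R$. □

**Theorem 7.** *Let $N\ge8M+2k$ and $T\ge kM$. For every learner with $N$ actions there is an oblivious adversary with $M$-cell feedback that forces expected $k$-destination regret*
$$\Omega\big(\sqrt{kMT}/\log^3(2k)\big).$$
*With bandit feedback, $N\ge16$, $k\le N$ and $T\ge kN$, the lower bound is $\Omega(\sqrt{kNT}/\log^3(2k))$. Both bounds also hold for sampled regret.*

*Proof.* Let $K$ be the largest power of two not exceeding $k$. Put $n=\lfloor T/K\rfloor\ge M$ and $\tau=\frac1{40}\sqrt{M/n}$. Each tree region is a single action. Take $8M$ further *candidate* actions, split into $M$ groups of eight. The groups form the feedback cells, with all non-candidates added to the first cell. Each $b_i$ is an independent uniform candidate, and $B_t=\{b_i\}$.

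We generate losses with clipped Gaussian noise, as in Dekel et al. (2014). Let $\zeta\sim\mathcal N(\frac12,1)$, and let $\mathrm{clip}$ be projection onto $[0,1]$. The function $s\mapsto\mathbf E\,\mathrm{clip}(\zeta-s)$ equals $\frac12$ at zero, and its derivative is at most $-\frac13$ on $[0,\frac12]$. So there is a 3-Lipschitz function $s(\rho)$ on $[0,\frac16]$ with $s(0)=0$ and $\mathbf E\,\mathrm{clip}(\zeta-s(\rho))=\frac12-\rho$. Set
$$l_t(a)=\mathrm{clip}\big(\zeta_{t,a}-s(\rho_t(a))\big)$$
with independent copies $\zeta_{t,a}$ of $\zeta$.

We check the hypothesis of Lemma 6 by the change of measure of Auer et al. (2002). Condition on the cuts and on the history before a live phase. Let $\mathbf P_b$ be the law of the learner's actions and observations in this phase when $b_i=b$. Let $\mathbf P_0$ be the law when no candidate is rewarded. Let $\nu_b$ be the expected number of rounds, under $\mathbf P_0$, whose feedback involves the group of $b$. The average of $\nu_b$ over candidates is at most $n/M$.

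Since $s(3\tau)\le9\tau$, the chain rule and data processing give $\mathrm{KL}(\mathbf P_0\|\mathbf P_b)\le41\tau^2\nu_b$. By the inequalities of Pinsker and Jensen, the expected fraction of the phase spent in the hidden set is at most
$$\frac1{8M}+\sqrt{\frac{41\tau^2n}{2M}}\le\frac14 . \tag{5}$$
Lemma 6 applies, and $\tau Kn=\Omega(\sqrt{kMT})$.

Bandit feedback reveals less than any partition does. The second claim therefore follows from the first, with $\lfloor N/16\rfloor$ cells and $\lceil k/8\rceil$ destinations. □

## No Set Internal Regret on a Continuum

Let $\mathcal C\subseteq[0,1]^d$, with the Euclidean norm. It has an $\epsilon$-cover $\mathcal C_\epsilon\subseteq\mathcal C$ of size at most $\lceil\sqrt d/\epsilon\rceil^d$, on which we run Algorithm 1. For a constant $L\ge0$, define
$$D(\epsilon)=\sup_{\|x-x'\|\le\epsilon}\big|\{t\in[T]:l_t(x)-l_t(x')>L\|x-x'\|\}\big| .$$

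**Lemma 8.** *If the learner plays only in $\mathcal C_\epsilon$, its $k$-destination regret on $\mathcal C$ exceeds that on $\mathcal C_\epsilon$ by at most $L\epsilon T+kD(\epsilon)$. The same holds for sampled regret.*

*Proof.* Restrict a deviation to $\mathcal C_\epsilon$, and replace each destination by a nearest point of $\mathcal C_\epsilon$. This raises the loss of the deviation by at most $L\epsilon$ in a round, unless one of the at most $k$ replacements violates the Lipschitz inequality. There are at most $kD(\epsilon)$ such rounds, and each costs at most one. □

### Lipschitz-continuous Loss Functions

**Theorem 9.** *Fix $d$, and consider 1-Lipschitz losses $l_t:[0,1]^d\to[0,1]$ with bandit feedback. For $k\ge1$ and $T\ge2$ let*
$$V=\min\Big\{k^{\frac1{d+2}}T^{\frac{d+1}{d+2}},\;T^{\frac{2d+1}{2d+2}}\Big\}.$$
*The minimax expected $k$-destination regret, sampled or not, is $O(V\log T)$ and $\Omega(V/\log^3T)$. This includes unrestricted swap regret, $k=\infty$.*

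*Proof.* Let $k'=\min\{k,T^{d/(2d+2)}\}$ and $\epsilon=(k'/T)^{1/(d+2)}$. Then $V=\epsilon T$ and $k'\le\epsilon^{-d}$, with equality if $k'<k$.

For the upper bound, use a cover of size $N=O(\epsilon^{-d})$ and run Algorithm 1 for $\min\{k,N\}=O(k')$ destinations. Rounding destinations costs at most $\epsilon T$, as $D(\epsilon)=0$. Theorem 4 and Corollary 5 give expected regret
$$O\big(\sqrt{k'\epsilon^{-d}T}\log T\big)+\epsilon T=O(V\log T).$$

For the lower bound, we turn the actions of Theorem 7 into bumps, as is usual for continuum-armed bandits (Kleinberg 2004). Let $K$ be the largest power of two not exceeding $k'$. Put $n=\lfloor T/K\rfloor$, $M=\lceil\epsilon^{-d}\rceil$ and $\tau=\epsilon/720$. Since $\lceil(10M)^{1/d}\rceil\le40/\epsilon$, the cube contains $10M$ disjoint open balls of radius $9\tau$. Use $2K-1\le2M$ of them as tree regions and $8M$ as candidates for the hidden set. The marked points and the $b_i$ are centers.

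In each ball, let $\rho_t$ decrease linearly from its prescribed value at the center to zero at the boundary. Then $\rho_t$ is $\frac13$-Lipschitz. Use one noise variable per round, and set $l_t(x)=\mathrm{clip}(\zeta_t-s(\rho_t(x)))$. This loss is 1-Lipschitz.

An observation involves at most one candidate ball. Also $M/n\ge\epsilon^{-d}k'/(2T)=\epsilon^2/2$, so $\tau\le\frac1{40}\sqrt{M/n}$ and the derivation of (5) applies. Lemma 6 gives regret $\Omega(\epsilon T/\log^3T)$. □

**Remark 2.** *For $k=1$, the exponent $\frac{d+1}{d+2}$ that Sharma (2024) obtains for single actions holds for all measurable sets at once, and it is optimal for this stronger notion. Discretizing a swap regret algorithm gives the larger exponent $\frac{2d+1}{2d+2}$.*

### Dispersed Non-Lipschitz Loss Functions

Following Balcan, Dick, and Pegden (2020), we call the losses *$\beta$-dispersed*, for $\beta\in(0,1]$, if $\mathbf E D(\epsilon)=\tilde O(\epsilon T)$ for all $\epsilon\ge T^{-\beta}$. We treat $L$ as a constant.

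**Theorem 10.** *Let the losses on $\mathcal C\subseteq[0,1]^d$ be $\beta$-dispersed. With $M$-cell feedback and a given $k$, Algorithm 1 on a $T^{-\beta}$-cover satisfies*
$$\mathbf E R_T^k=\tilde O\big(d\sqrt{kMT}+kT^{1-\beta}\big).$$
*With bandit feedback, $d$ fixed and $\beta\ge\frac1{d+2}$, it achieves $\mathbf ER_T^1=\tilde O(T^{\frac{d+1}{d+2}})$ on a $T^{-1/(d+2)}$-cover.*

*Proof.* Combine Theorem 4 and Lemma 8. In the first case each partition induces at most $M$ cells on the cover, and $\ln N=O(d\log(dT))$. In the second case $M=N=O(T^{d/(d+2)})$. □

The discretization error in Theorem 10 grows linearly with $k$. Dispersion limits the number of discontinuities near any one point, but it allows them all to occur in the rounds when that point is the useful destination. An adversary can exploit this.

**Theorem 11.** *Let $\beta\in(0,1]$, $k\ge1$ and $T\ge2$. There is a random sequence of $\{0,1\}$-valued losses on $[0,1]$, each constant on at most three intervals, with the following properties. Every realization has $D(\epsilon)=O(\epsilon T\log T)$ for $L=0$ and all $\epsilon\ge T^{-\beta}$. Every learner, even with full information, has*
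$$\mathbf ER_T^k=\Omega\big(\min\{kT^{1-\beta},T\}/\log^4T\big).$$

*Proof.* Let $n=\lceil T^{1-\beta}/4\rceil$, and let $K$ be the largest power of two not exceeding $\min\{k,T/(2n)\}$. Put $\tau=1/(2J+3)$. The phases occupy the last $Kn$ rounds, and $l_t\equiv1$ outside live rounds. All intervals in the construction are half-open.

Divide $[0,1)$ into $J+1$ strips of width $w=1/(J+1)$. For $0\le j\le h$, divide strip $j$ equally among the nodes of depth $j$, and mark the midpoints. In the $m$-th phase below node $u$, let $I_u\subseteq\mathcal C_u$ be the interval of length $mw/K$ centered at $c_u$.

Divide the last strip into $K$ equal slots, one for each phase. In each slot we run a version of the standard halving adversary (see Cohen-Addad and Kanade 2017). The first hidden set of a phase is a uniformly chosen eighth of its slot. Each later $B_t$ is a uniformly chosen eighth of $B_{t-1}$. The point $b_i$ is the midpoint of the last hidden set of phase $i$.

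In a live round, select at most one interval. The interval $I_u$ of the node at depth $j$ on the current path has probability $(1+j/J)\tau$, and $B_t$ has probability $3\tau$. These probabilities sum to at most one. The loss is zero on the selected interval and one elsewhere. The resulting rewards have the required form. Given the past and the cuts, $a_t\in B_t$ has probability at most $1/8$. Lemma 6 gives regret $\Omega(Kn/J^4)$, which is the claimed bound.

It remains to count discontinuities. The endpoints of the intervals $I_u$ are multiples of $w/(2K)$, and each multiple is an endpoint in at most two phases. The endpoints of $B_t$ lie in the closure of the slot of its phase. A segment of length $\epsilon$ therefore contains discontinuities from $O(\epsilon K/w+1)$ phases. Thus $D(\epsilon)=O(\epsilon T\log T+T^{1-\beta})$. □

**Remark 3.** *Taking $k\ge T^\beta$ gives swap regret $\Omega(T/\log^4T)$. Hence the polynomial rates known for external regret under dispersion do not extend to swap regret. The first half of our sequence is constant, so every prefix is dispersed as well.*

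## Applications

### Correlated Equilibria

**Definition 2.** *A distribution over joint actions is an $(\epsilon,k)$-correlated equilibrium if no player can lower its expected loss by more than $\epsilon$ by applying a map in $\Phi_k$ to its own action.*

For compact action sets and continuous losses, the $(0,1)$-correlated equilibria are exactly the correlated equilibria (Stein, Parrilo, and Ozdaglar 2011, Corollary 2.14). For $\epsilon>0$, the notion lies between $\epsilon$-coarse correlated equilibrium and $\epsilon$-correlated equilibrium.

**Theorem 12.** *Consider a repeated $m$-player game with losses in $[0,1]$, in which each player observes only its own incurred loss. Suppose every player runs Algorithm 1, on a grid if its action set is infinite. Then, with probability at least $1-\delta$, the empirical distribution of play is an $(\epsilon,k)$-correlated equilibrium after*

1. *$\tilde O(kN/\epsilon^2)$ rounds, if each player has at most $N$ actions;*
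2. *$\tilde O(k/\epsilon^{d+2})$ rounds, if the action sets are $[0,1]^d$ with $d$ fixed and each loss is 1-Lipschitz in the player's own action;*
3. *$\tilde O(k/\epsilon^3)$ rounds, if player $i$ posts a price $a_i\in[0,1]$ and has loss $1-a_iq_i(a)$, where the demand $q_i(a)\in[0,1]$ is nonincreasing in $a_i$.*

*The dependence on $m$ and $1/\delta$ is polylogarithmic.*

*Proof.* The gain from a deviation under the empirical distribution is at most the sampled regret divided by $T$. To each player, the others form an adaptive adversary. Corollary 5 with confidence parameter $\delta/(2m)$ proves the first case. For the second, use an $\epsilon/2$-cover and Lemma 8. For the third, use the multiples of $\epsilon/2$ as prices. Rounding a destination down does not reduce demand, so it loses at most $\epsilon/2$ in revenue per round. □

The third case needs neither continuity nor dispersion. For a single seller facing adversarial buyers, the same rounding gives set internal regret $\tilde O(T^{2/3})$. This matches the $\Omega(T^{2/3})$ lower bound for external regret of Kleinberg and Leighton (2003).

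### Data-driven Hyperparameter Tuning

Consider the greedy knapsack heuristics that sort $m$ items by $v_i/w_i^{\rho}$, for $\rho$ in a fixed bounded interval, with losses scaled to $[0,1]$. Each pair of items changes order at most once as $\rho$ grows. So the sorted order partitions the parameter range into at most $m^2$ intervals. One run of the heuristic identifies the interval containing $\rho$ and the constant loss on it (Balcan, Dick, and Pegden 2020).

Suppose the losses are $\frac12$-dispersed; Balcan, Dick, and Vitercik (2018) give sufficient smoothness conditions on the instances. Then Theorem 10 gives $\mathbf ER_T^1=\tilde O(m\sqrt T)$ with one run per instance. The guarantee holds simultaneously for every set of parameter values and every replacement value.

## Conclusion

With partial feedback, a learner can compete with moving any set of actions to one destination at nearly the cost of external regret. With $N$ actions, allowing $k$ destinations multiplies this cost by about $\sqrt k$. For Lipschitz and dispersed losses, our results also answer questions of Sharma (2024) on swap regret and bandit lower bounds.

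Several limitations remain. The algorithm takes $k$ as input, the bounds differ by logarithmic factors, and the running time on a continuum is exponential in $d$. When $M$ is much smaller than $N$, our upper bound concerns the distributions $p_t$ and is not claimed for the sampled actions.

## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Balcan, M.-F.; Dick, T.; and Pegden, W. 2020. Semi-bandit optimization in the dispersed setting. In *UAI*.

Balcan, M.-F.; Dick, T.; and Vitercik, E. 2018. Dispersion for data-driven algorithm design, online learning, and private optimization. In *FOCS*.

Blum, A.; and Mansour, Y. 2007. From external to internal regret. *JMLR*, 8.

Cesa-Bianchi, N.; and Lugosi, G. 2003. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51(3).

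Cohen-Addad, V.; and Kanade, V. 2017. Online optimization of smoothed piecewise constant functions. In *AISTATS*.

Dagan, Y.; Daskalakis, C.; Fishelson, M.; and Golowich, N. 2024. From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*.

Dekel, O.; Ding, J.; Koren, T.; and Peres, Y. 2014. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*.

Fishelson, M.; Kleinberg, R.; Okoroafor, P.; Paes Leme, R.; Schneider, J.; and Teng, Y. 2025. Full swap regret and discretized calibration. arXiv:2502.09332.

Foster, D. P.; and Vohra, R. 1999. Regret in the on-line decision problem. *Games and Economic Behavior*, 29.

Gaillard, P.; Saha, A.; and Dan, S. 2023. One arrow, two kills: A unified framework for achieving optimal regret guarantees in sleeping bandits. In *AISTATS*.

Hart, S.; and Schmeidler, D. 1989. Existence of correlated equilibria. *Mathematics of Operations Research*, 14(1).

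Hu, L.; Schneider, J.; and Wu, Y. 2026. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862.

Ito, S. 2020. A tight lower bound and efficient reduction for swap regret. In *NeurIPS*.

Jin, C.; Liu, Q.; Wang, Y.; and Yu, T. 2021. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

Kleinberg, R. 2004. Nearly tight bounds for the continuum-armed bandit problem. In *NeurIPS*.

Kleinberg, R.; and Leighton, T. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*.

Kocák, T.; Neu, G.; Valko, M.; and Munos, R. 2014. Efficient learning by implicit exploration in bandit problems with side observations. In *NeurIPS*.

Lu, Z.; Sun, Y. J.; and Zhang, Z. 2025. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543.

Neu, G. 2015. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*.

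Peng, B.; and Rubinstein, A. 2024. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*.

Sharma, D. 2024. No internal regret with non-convex loss functions. In *AAAI*.

Stein, N. D.; Parrilo, P. A.; and Ozdaglar, A. 2011. Correlated equilibria in continuous games: Characterization and computation. *Games and Economic Behavior*, 71(2). Numbering follows arXiv:0812.4279.

Stoltz, G. 2005. *Incomplete information and internal regret in prediction of individual sequences*. Ph.D. thesis, Université Paris-Sud.

Stoltz, G.; and Lugosi, G. 2007. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59(1).
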